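\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{mathtools}
\usepackage{enumitem}

\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\Imag}{Im}
\DeclareMathOperator{\id}{Id}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\newcommand{\DD}{\mathbb D}
\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}
\newcommand{\QQ}{\mathcal Q}

\setlist[enumerate]{label={\textnormal{(\alph*)}}, ref={(\alph*)}, leftmargin=*, nosep}

\begin{document}
\begin{frontmatter}

\title{Multiple Roots, Optimal Decay, and Farey Trees: Lossless Propagation Systems with One Differential Variable and Commensurate Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For the simplest lossless propagation system, a real root of maximal multiplicity is known to force the whole spectrum onto a vertical line. This paper shows that this is the first case of an optimality phenomenon. We minimize the spectral abscissa of real delay differential-algebraic systems with delays $\tau, \dotsc, N\tau$, one real eigenvalue $a$ of the delay-free part being prescribed. In every dimension, nothing is lost by requiring all roots to lie on a vertical line. For one differential variable and any number $d_y$ of algebraic variables, we prove that the nondegenerate local minimizers are exactly the systems whose dominant roots have maximal total excess multiplicity, and we classify them by finite trees of Farey intervals. The global minimum is then $a - \kappa_m/\tau$, where $m = N d_y$ and $\kappa_m$ is given by the conformal radius of a modular polygon. One has $\kappa_1 = \kappa_2 = 2$, and $\log 16 - \kappa_m$ is positive and of exact order $1/m$.
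\end{abstract}

\begin{keyword}
Time-delay equations, spectral abscissa, multiple roots, root assignment, modular function.
\end{keyword}

\end{frontmatter}

\section{Introduction}

When finite-dimensional devices exchange signals through lossless transmission lines, the lines act as pure delays. The resulting models couple differential and difference equations (see, e.g., \cite{Brayton1968, Hale1993}). We consider here such \emph{delay differential-algebraic systems} with commensurate delays,
\begin{equation}
\label{System}
\left\{
\begin{aligned}
x^\prime(t) & = A x(t) + \sum_{k=1}^N B_k y(t - k\tau), \\
y(t) & = C x(t) + \sum_{k=1}^N D_k y(t - k\tau),
\end{aligned}
\right.
\end{equation}
where $x(t) \in \RR^{d_x}$, $y(t) \in \RR^{d_y}$, $\tau > 0$, and all matrices are real. Set $n = d_x$ and $m = N d_y$. The characteristic function of \eqref{System} is
\begin{align}
\Delta(s) & = \det \begin{pmatrix} s \id - A & -\sum_k e^{-k s \tau} B_k \\ -C & \id - \sum_k e^{-k s \tau} D_k \end{pmatrix} \notag \\
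& = \sum_{k=0}^m P_k(s) e^{-k s \tau}, \label{Delta}
\end{align}
where the $P_k$ are real polynomials of degree at most $n$ and the \emph{delay-free part} $P_0(s) = \det(s \id - A)$ is monic of degree $n$. Let $\QQ_{n, m}$ be the set of all quasipolynomials of this form. Each of them comes from a system \eqref{System}: take $d_y = 1$, $N = m$, and $(C, A)$ observable. The system is exponentially stable if and only if its \emph{spectral abscissa} $\gamma(\Delta) = \sup\{\Real s \mid \Delta(s) = 0\}$ is negative.

\begin{defn}
A root $s$ of $\Delta$ is \emph{dominant} if $\Real s = \gamma(\Delta)$. The \emph{excess multiplicity} of $\Delta$ is $\nu(\Delta) = \sum (\mu(s) - 1)$, where the sum runs over the distinct dominant roots and $\mu(s)$ is the multiplicity of $s$.
\end{defn}

For several classes of equations, a real root whose multiplicity reaches the bound of \cite[Part Three, Problem 206.2]{Polya1998} is automatically dominant. This is called \emph{multiplicity-induced-dominancy} (MID). Its study for \eqref{System} was begun in \cite{Mazanti2021Lossless}, with the case $n = m = 1$. There, writing $A = a$, a triple real root must equal $a - 2/\tau$, and every other root then has the same real part. This yields a stabilizing design whenever $a\tau < 2$. MID has since been proved for single-delay scalar equations of any order in \cite{Mazanti2021Retarded, Boussaada2022}, which covers $m = 1$. A first-order retarded equation with two delays is treated in \cite{Fueyo2021}.

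The purpose of assigning a multiple root is to obtain fast decay. For polynomials subject to one affine constraint, the link between optimal decay and multiplicity is described in \cite{Blondel2012}. For delay systems, it is examined in \cite{Michiels2025} and, for PI control of a pure delay, in \cite{Gulgonul2026}. These works leave open what the best decay rate of \eqref{System} is when $m \geq 2$, which multiplicities produce it, and whether the vertical spectrum found for $m = 1$ is an accident.

The aim of this paper is to address these questions when a real eigenvalue $a$ of $A$ is prescribed and the remaining coefficients are free. Theorem~\ref{TheoLine} shows, for all $n$ and $m$, that it suffices to consider spectra contained in a vertical line. Our main results concern $n = 1$ and arbitrary $m$. Theorem~\ref{TheoLocal} shows that a nondegenerate $\Delta$ is locally optimal if and only if $\nu(\Delta)$ takes its largest possible value $2m$, and it lists all such $\Delta$. They are indexed by finite trees of Farey intervals, the one-element tree giving the system of \cite{Mazanti2021Lossless}. Theorem~\ref{TheoGlobal} identifies the global optimum. As a result, the condition $a\tau < 2$ is replaced by a necessary and sufficient condition $a\tau < \kappa_m$, where $\kappa_m$ tends to $\log 16$ at the rate $1/m$.

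Several tools come from other areas. The symmetrization in Theorem~\ref{TheoLine} is that of Hermite--Biehler theory (see \cite{Levin1980}), and the counting of regions in Lemma~\ref{LemmRegions} is an order star argument in the sense of \cite{Wanner1978}. The number $16$ comes from the classical extremal problem of \cite{Hurwitz1904} and \cite{Nehari1947}. Subordination to covering maps is applied to delay-free stabilization in \cite{Bergweiler2013}. A Wronskian variation similar to the second case of Lemma~\ref{LemmVariation}, with optima described by trees, appears for the delay-free Belgian chocolate problem in \cite{Chocolate}.

Section~\ref{SecMotivation} describes two control problems covered by our results, and Section~\ref{SecPrelim} collects preliminary material. Arbitrary dimensions are considered in Section~\ref{SecLine}, the main results are proved in Section~\ref{SecMain}, and Section~\ref{SecAppli} applies them. Technical lemmas are proved in Appendix~\ref{SecAppendix}.

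\emph{Notation.} We write $\DD$ for the open unit disc and $\CC_+$ for the open right half-plane. The length of an interval $I$ is $\abs{I}$ and the cardinality of a set $T$ is $\#T$. The degree of a rational function is the larger of the degrees of its coprime numerator and denominator.

\section{Motivating examples}
\label{SecMotivation}

For $a \in \RR$, let $\QQ_m(a)$ be the set of $\Delta \in \QQ_{1, m}$ with $P_0(s) = s - a$. Its elements are the functions
\begin{equation}
\label{DeltaUV}
\Delta(s) = s\, U(e^{-s\tau}) - V(e^{-s\tau}),
\end{equation}
where $U$ and $V$ are real polynomials of degree at most $m$ with $U(0) = 1$ and $V(0) = a$. It is an affine space of dimension $2m$, with the topology given by the coefficients. We call $\Delta$ \emph{nondegenerate} if $V/U$ has degree exactly $m$, an open and dense condition. Otherwise, cancelling common factors gives an element of $\QQ_{m-1}(a)$ and does not increase $\gamma$.

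\subsection{Controllers made of gains and delay lines}

Consider a plant with input delay and an autoregressive controller,
\begin{equation}
\label{Plant}
\left\{
\begin{aligned}
x^\prime(t) & = a x(t) + u(t - \tau), \\
u(t) & = \sum_{k=0}^{m-1} \beta_k x(t - k\tau) - \sum_{k=1}^{m} \alpha_k u(t - k\tau).
\end{aligned}
\right.
\end{equation}
Here $U(w) = 1 + \sum_k \alpha_k w^k$ and $V(w) = a U(w) + w \sum_k \beta_k w^k$, so the $2m$ gains parametrize $\QQ_m(a)$. A companion realization puts \eqref{Plant} under the form \eqref{System} with $d_x = N = 1$ and $d_y = m$.

\subsection{Delayed output feedback}

Consider $x^\prime = a x + B u$, $y = C x + D u$, with scalar state and any numbers of inputs and outputs, under the feedback $u(t) = K y(t - \tau)$. The closed loop has the form \eqref{System}, and its characteristic function lies in $\QQ_m(a)$ as soon as $\operatorname{rank} K \leq m$. The case of one input and two outputs is the application considered in \cite{Mazanti2021Lossless}.

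\section{Preliminary results}
\label{SecPrelim}

\subsection{Normalization and symbols}

Every $\Delta \in \QQ_{n, m}$ has a root, by Hadamard's factorization theorem, and has none with large real part. Hence $\gamma(\Delta)$ is finite. The \emph{normalization of $\Delta$ at $s_0 \in \RR$} is
\[
F(z) = \tau^n \Delta(s_0 + z/\tau).
\]
It has the form \eqref{Delta} with unit delay, and a root $a$ of $P_0$ becomes $\tau(a - s_0)$. One has $\gamma(\Delta) \leq s_0$ if and only if $F$ has no root in $\CC_+$. We set $F^\ast(z) = e^{-m z} F(-z)$.

For $n = 1$, let $\mathcal V_m$ be the vector space of the functions $F(z) = z U(e^{-z}) - V(e^{-z})$ with $U$, $V$ real polynomials of degree at most $m$. If $U(0) \neq 0$, we call $\sigma = V/U$ the \emph{symbol} of $F$ and set
\[
h(w) = w\, e^{\sigma(w)}.
\]
The root of the delay-free part of $F$ is $\sigma(0)$.

\begin{defn}
A real rational function $\sigma$ is \emph{admissible} if it has no pole in $\DD$ and $h \neq 1$ in $\DD$. It is \emph{balanced} if $\sigma(1/w) = -\sigma(w)$, that is, if $\abs{h} = 1$ on $\partial\DD$ away from the poles.
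\end{defn}

\begin{lem}
\label{LemmDictionary}
Let $F \in \mathcal V_m$, with $U$, $V$ coprime and $U(0) \neq 0$. Then $z \mapsto e^{-z}$ is a bijection from the roots of $F$ onto the solutions of $h = 1$, and it preserves multiplicities. Moreover, $F$ has no root in $\CC_+$ if and only if $\sigma$ is admissible.
\end{lem}

\begin{pf}
By coprimality, $U(e^{-z}) \neq 0$ at any root $z$ of $F$. The first assertion follows from $h(e^{-z}) = \exp(-F(z)/U(e^{-z}))$, the inverse map being $w \mapsto \sigma(w)$. A pole of $\sigma$ in $\DD$ would be an essential singularity of $h$ near which $h \neq 0$. By Picard's theorem, $h$ would take the value $1$ nearby. This gives the second assertion.
\end{pf}

One has $h^\prime = e^\sigma R / U^2$, where
\begin{equation}
\label{DefiR}
R = U^2 + w (V^\prime U - V U^\prime)
\end{equation}
satisfies $\deg R \leq 2m$ and $R(0) \neq 0$. In the setting of the lemma, a root of $F$ of multiplicity $\mu$ gives a zero of $R$ of order $\mu - 1$. Therefore
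\begin{equation}
\label{ExcessBound}
\sum_{F(z) = 0} (\mu(z) - 1) \leq 2m.
\end{equation}

Write $U^\ast(w) = w^m U(1/w)$, and similarly for $V$. Then $F^\ast$ corresponds to the pair $(-U^\ast, V^\ast)$. Thus $F^\ast = \pm F$ implies that $\sigma$ is balanced, and the converse holds when $\deg \sigma = m$.

Assume now that $\deg\sigma = m$. To $G = z U_1 - V_1 \in \mathcal V_m$, associate the polynomial $W_G = V_1 U - V U_1$. With polynomials evaluated at $w = e^{-z}$,
\begin{equation}
\label{Identities}
U_1 F - U G = W_G, \qquad V_1 F - V G = z W_G.
\end{equation}
The kernel of $G \mapsto W_G$ is $\RR F$. By a dimension count, every real polynomial of degree at most $2m$ is therefore of the form $W_G$. The symbol of $F + \varepsilon G$ is
\begin{equation}
\label{SigmaEps}
\sigma_\varepsilon = \sigma + \frac{\varepsilon W_G}{U (U + \varepsilon U_1)}.
\end{equation}

\subsection{The modular function and Farey trees}

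The elliptic modular function, as a function of the nome $\omega \in \DD$, is
\[
\Lambda(\omega) = 16\, \omega \prod_{k \geq 1} \left(\frac{1 + \omega^{2k}}{1 + \omega^{2k-1}}\right)^8.
\]
It is a covering map from $\DD \setminus \{0\}$ onto $\CC \setminus \{0, 1\}$. We use the following classical result (see \cite{Nehari1947} and \cite[Chapter VI]{Nehari1952}).

\begin{thm}
\label{TheoHurwitz}
If $h$ is holomorphic in $\DD$, omits the value $1$, and vanishes exactly at $0$, then $h = \Lambda \circ \phi$ for a unique holomorphic $\phi: \DD \to \DD$ with $\phi(0) = 0$.
\end{thm}

A \emph{Farey interval} is an interval $I = [p/q, p^\prime/q^\prime] \subset [0, 1]$, where $p, p^\prime$ are integers, $q, q^\prime$ are positive integers, and $p^\prime q - p q^\prime = 1$. It is determined by $(q, q^\prime)$ and has length $1/(q q^\prime)$. Its \emph{mediant} $(p + p^\prime)/(q + q^\prime)$ splits it into two Farey intervals, and all Farey intervals arise from $[0, 1]$ by repeated splitting.

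We call $I$ \emph{odd} if $q$ and $q^\prime$ are odd. The \emph{children} of an odd $I$ are the maximal odd Farey intervals strictly contained in it. They cover $I$ except for the mediant and form two sequences. With $Q = q + q^\prime$, the lengths in the left sequence are
\begin{equation}
\label{Lengths}
\delta_k = \frac{1}{(q + k Q)(q + (k+1) Q)}, \qquad k \geq 0,
\end{equation}
and those in the right sequence are obtained by replacing $q$ with $q^\prime$.

For odd $I$, let $\ell_I \subset \DD$ be the image under $\xi \mapsto \omega = e^{2\pi i \xi}$ of the open upper semicircle with diameter $I$. These arcs cut $\DD$ into open \emph{tiles}. The central tile $E_0$ contains $0$ and is bounded by $\ell_{[0, 1]}$ and the corner $1$. For each odd $I$, there is a tile $E_I$ whose sides are $\ell_I$ and the arcs of the children of $I$. Its corners accumulate only at the image of the mediant, which we call its \emph{cusp}. The cusp lies in the closure of no other tile. We need the following facts.
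\begin{itemize}
\item The set $\{\abs{\Lambda} = 1\}$ is the union of the arcs $\ell_I$, and $\Lambda$ maps each of them bijectively onto $\partial\DD \setminus \{1\}$.
\item $\Lambda$ maps $E_0$ conformally onto $\DD$, sending the corner to $1$.
\item On $E_I$, a branch of $\log \Lambda$ is a conformal map onto $\CC_+$ or $-\CC_+$. Its boundary extension sends the corners to $2\pi i \mathbb Z$ and the cusp to $\infty$.
\end{itemize}
Indeed, $f(\xi) = \Lambda(e^{2\pi i \xi})$ maps the ideal triangle with vertices $\infty, 0, \frac12$ onto the upper half-plane, sending them to $0, 1, \infty$. By symmetry, $\abs{f} = 1$ in this triangle exactly on the semicircle over $[0, 1]$. Reflection gives the assertion on $E_0$. The others follow from $f(\xi + 1) = f(\xi)$ and $f(\xi/(2\xi + 1)) = 1/f(\xi)$. These two substitutions generate $\Gamma_0(2)$, which acts transitively on the lifted arcs and on the lifted tiles.

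\begin{defn}
A \emph{Farey tree} is a finite set $T$ of odd Farey intervals which is invariant under $\xi \mapsto 1 - \xi$ and contains every odd Farey interval that contains one of its members. We denote by $\partial T$ the set of maximal odd Farey intervals not in $T$. The \emph{vertices} of $T$ are the endpoints, modulo $1$, of the intervals of $\partial T$.
\end{defn}

Only $[0, 1]$ is its own mirror image, so a nonempty Farey tree has odd cardinality. Let
\[
\Omega_T = E_0 \cup \bigcup_{I \in T} (E_I \cup \ell_I).
\]
In the variable $\xi$, this is the region above the semicircles over the intervals of $\partial T$, which is the region above a continuous periodic graph. Hence $\Omega_T$ is a Jordan domain. Let $\phi_T: \DD \to \Omega_T$ be the conformal map with $\phi_T(0) = 0$ and $\phi_T^\prime(0) > 0$, and define
\begin{equation}
\label{DefiKappa}
\kappa(T) = \log\bigl(16\, \phi_T^\prime(0)\bigr), \quad \sigma_T(w) = \log \frac{\Lambda(\phi_T(w))}{w},
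\end{equation}
with the branch for which $\sigma_T(0) = \kappa(T)$. For the empty tree, $\sigma_T = 0$.

\section{Vertical spectra in arbitrary dimension}
\label{SecLine}

\begin{thm}
\label{TheoLine}
Let $n, m \geq 1$, $\Delta \in \QQ_{n, m}$, and $a$ be a real root of its delay-free part. There exists $\widetilde\Delta \in \QQ_{n, m}$ whose delay-free part vanishes at $a$, whose roots all lie on one vertical line, and which satisfies $\gamma(\widetilde\Delta) \leq \gamma(\Delta)$.
\end{thm}

\begin{rem}
The other roots of $P_0$ may change. This is the relevant constraint for the plant in \eqref{Plant} when the controller also has $n - 1$ differential variables.
\end{rem}

\begin{pf*}{Proof of Theorem~\ref{TheoLine}.}
Let $F$ be the normalization of $\Delta$ at $\gamma(\Delta)$, with coefficients still denoted by $P_k$, and let $b = \tau(a - \gamma(\Delta))$. We claim that, for some $\eta \in \{-1, 1\}$, the function
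\begin{equation}
\label{Symmetrization}
G = F + \eta F^\ast
\end{equation}
has only imaginary roots, and that its delay-free part $P_0(z) + \eta P_m(-z)$ is a nonzero polynomial with a real root $b^\prime \geq b$.

Since $\abs{F^\ast} = \abs{F}$ on $i\RR$, Lemma~\ref{LemmComparison} shows that $\Theta = F^\ast/F$ satisfies $\abs{\Theta} \leq 1$ in $\CC_+$. If $\Theta$ is constant, it equals $\pm 1$ and the claim holds with $G = 2F$.

Otherwise $\abs{\Theta} < 1$ in $\CC_+$. For either sign, $G$ then has no root in $\CC_+$, and none in $-\CC_+$ because $G^\ast = \eta G$. By the Schwarz--Pick lemma, there is $c > 0$ such that $1 - \abs{\Theta(x)} \geq c/x$ for $x \geq 1$. As $\Theta(x) = P_m(-x)/P_0(x) + O(e^{-x})$, the polynomial $P_0(x)^2 - P_m(-x)^2$ is positive for large $x$. It is nonpositive at $b$, so it has a root $b^\prime \geq b$. This proves the claim.

A quasipolynomial in which a delayed coefficient has larger degree than the nonzero delay-free part has roots with arbitrarily large real part (see \cite[Chapters 12 and 13]{Bellman1963}). This is not the case for $G$. Multiplying $G$ by a constant and a power of $z$ thus gives an element $G_1$ of $\QQ_{n, m}$ with unit delay. The roots of $G_1(z + b^\prime - b)$ lie on the line $\Real z = b - b^\prime \leq 0$, and its delay-free part vanishes at $b$. Undoing the normalization gives $\widetilde\Delta$.
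\end{pf*}

\section{Multiplicity and optimal decay for one differential variable}
\label{SecMain}

Fix $a \in \RR$ and $\tau > 0$. We first show that each Farey tree defines a system with finitely many pointwise delays.

\begin{prop}
\label{PropTree}
Let $T$ be a Farey tree with $\#T = m \geq 1$. Then $\sigma_T$ is a real rational function of degree $m$, admissible and balanced. Let $F_T \in \mathcal V_m$ have symbol $\sigma_T$ and $U(0) = 1$, and set
\[
s_T = a - \frac{\kappa(T)}{\tau}, \qquad \Delta_T(s) = \frac{1}{\tau} F_T\bigl(\tau(s - s_T)\bigr).
\]
Then $\Delta_T \in \QQ_m(a)$ is nondegenerate and all its roots have real part $s_T$. They are in bijection with the vertices of $T$. The root attached to a vertex $v$ has multiplicity $1 + e_v$, where $e_v$ is the number of endpoints of intervals of $T$ equal to $v$ modulo $1$, counted with repetition. In particular, $\nu(\Delta_T) = 2m$.
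\end{prop}

\begin{pf}
The domain $\Omega_T$ is symmetric about $\RR$, so $\phi_T$ and $\sigma_T$ are real. By Carath\'eodory's theorem, $\phi_T$ extends to a homeomorphism of the closures. Let $\zeta_1, \dotsc, \zeta_m$ be the preimages of the cusps of the tiles $E_I$, $I \in T$. Since $\Omega_T$ contains finitely many tiles, $h = \Lambda \circ \phi_T$ extends continuously to $\overline\DD \setminus \{\zeta_1, \dotsc, \zeta_m\}$, with modulus $1$ on the circle. By reflection, $\sigma_T$ extends holomorphically to the Riemann sphere minus these points, with $\sigma_T(1/w) = -\sigma_T(w)$.

Near $\zeta_j$, the map $\phi_T$ sends $\DD$ into a single tile. There, $1/\log h$ tends to $0$ at $\zeta_j$, is imaginary on $\partial\DD$, and has real part of constant sign in $\DD$. By reflection, it is holomorphic at $\zeta_j$, and the sign condition makes its zero simple. Hence $\sigma_T$ is rational with exactly $m$ simple poles. It is admissible because $\Lambda \neq 1$.

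By symmetry, all solutions of $h = 1$ lie on $\partial\DD$. They are thus the points $\phi_T^{-1}(e^{2\pi i v})$, where $v$ is a vertex. Near a solution of multiplicity $\mu$, the set $\{\abs{h} = 1\}$ consists of $2\mu$ arcs issuing from it. Two lie on the circle and, by symmetry, $\mu - 1$ lie in $\DD$. The latter are the ends of the curves $\phi_T^{-1}(\ell_I)$, $I \in T$, so $\mu - 1 = e_v$. We conclude by Lemma~\ref{LemmDictionary}.
\end{pf}

The main results of this paper are the following two theorems.

\begin{thm}
\label{TheoLocal}
Let $m \geq 1$ and $\Delta \in \QQ_m(a)$ be nondegenerate. Then $\nu(\Delta) \leq 2m$, and the following are equivalent.
\begin{enumerate}
\item\label{ItemMin} $\Delta$ is a local minimizer of $\gamma$ on $\QQ_m(a)$.
\item\label{ItemMult} $\nu(\Delta) = 2m$.
\item\label{ItemTree} $\Delta = \Delta_T$ for a Farey tree $T$ with $\#T = m$.
\end{enumerate}
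In this case, the local minimum is strict and all roots of $\Delta$ lie on one vertical line.
\end{thm}

\begin{thm}
\label{TheoGlobal}
For $m \geq 1$, let $\kappa_m$ be the supremum of $\kappa(T)$ over the Farey trees with $\#T \leq m$.
\begin{enumerate}
\item\label{ItemValue} The supremum is attained, and
\[
\min_{\Delta \in \QQ_m(a)} \gamma(\Delta) = a - \frac{\kappa_m}{\tau}.
\]
\item\label{ItemOdd} One has $\kappa_1 = 2$ and $\kappa_{2k-1} = \kappa_{2k} < \kappa_{2k+1}$ for $k \geq 1$. For odd $m$, the global minimizers are the finitely many $\Delta_T$ with $\#T = m$ and $\kappa(T) = \kappa_m$.
\item\label{ItemRate} There are absolute constants $c_1, c_2 > 0$ such that
\[
\frac{c_1}{m} \leq \log 16 - \kappa_m \leq \frac{c_2}{m}.
\]
\end{enumerate}
\end{thm}

\begin{rem}
\label{RemFirstTree}
For $T = \{[0, 1]\}$, the symbol has its pole at $w = -1$, and $h - 1$ has a triple zero at $w = 1$. Hence $\sigma_T = 2(1 - w)/(1 + w)$, $\kappa(T) = 2$, and $F_T(z) = z - 2 + e^{-z}(z + 2)$. This is the quasipolynomial of \cite{Mazanti2021Lossless}. Its roots $2i\xi$, where $\tan\xi = \xi$, correspond to the corners of a single tile.
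\end{rem}

\begin{rem}
By the uniqueness in Theorem~\ref{TheoHurwitz}, distinct trees give distinct systems. There are thus infinitely many strict local minimizers for every odd $m \geq 3$, and no nondegenerate local minimizer for even $m$.
\end{rem}

\begin{rem}
MID in its original form fails for every $m \geq 2$. The P\'olya--Szeg\H{o} bound for $\QQ_{1, m}$ is $2m + 1$. It is attained, since $\dim \mathcal V_m = 2m + 2$ and the same bound excludes $U(0) = 0$. A quasipolynomial attaining it is nondegenerate by \eqref{ExcessBound}. If that root were dominant, Theorem~\ref{TheoLocal} would give a tree whose endpoints all coincide modulo $1$, forcing $m = 1$. For $m \geq 2$, the excess $2m$ must be shared among several dominant roots.
\end{rem}

\begin{pf*}{Proof of Theorem~\ref{TheoLocal}.}
Let $F$ be the normalization of $\Delta$ at $\gamma(\Delta)$, with symbol $\sigma = V/U$. The bound on $\nu$ is \eqref{ExcessBound}.

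\ref{ItemMin} $\Rightarrow$ \ref{ItemMult}. Suppose that $\nu(\Delta) < 2m$ and let $G$ be given by Lemma~\ref{LemmVariation}. By \eqref{SigmaEps}, $\delta = \sigma_\varepsilon(0) - \sigma(0)$ is positive for small $\varepsilon$ of a suitable sign. After division by a constant close to $1$, the function $(F + \varepsilon G)(z + \delta)$ has the same delay-free part as $F$. Its spectral abscissa is at most $-\delta$, and it tends to $F$ as $\varepsilon \to 0$. So $\Delta$ is not a local minimizer.

\ref{ItemMult} $\Rightarrow$ \ref{ItemTree}. If $z_j$ is an imaginary root of $F$ of multiplicity $\mu_j$, then so is $-z_j$. Hence $\sigma(e^{-z}) - z$ and $\sigma(e^{z}) + z$ both vanish to order $\mu_j$ at $z_j$, and
\[
\sigma(w) + \sigma(1/w) = \frac{V U^\ast + U V^\ast}{U U^\ast}
\]
vanishes to order at least $\mu_j$ at each of the distinct points $e^{-z_j}$. The numerator has degree at most $2m$ while $\sum \mu_j > 2m$, so $\sigma$ is balanced. Lemma~\ref{LemmSubordination}\ref{ItemRigid} gives $\sigma = \sigma_T$, and $\#T = m$ by Proposition~\ref{PropTree}. Since $\kappa(T) = \sigma(0) = \tau(a - \gamma(\Delta))$, we get $\Delta = \Delta_T$.

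\ref{ItemTree} $\Rightarrow$ \ref{ItemMin}, with strictness. Here $F = F_T$ and $F^\ast = \eta F$ with $\eta = \pm 1$. Write $\kappa = \kappa(T)$. For $G \in \mathcal V_m$, let $\lambda(G)$ be the value at $\kappa$ of the delay-free part of $G$. Assume for contradiction that there is a sequence $F_k \to F$ in $\mathcal V_m$, where $F_k \neq F$ has delay-free part $z - \kappa$ and no root in $\CC_+$. Set $F_k^\pm = (F_k \pm \eta F_k^\ast)/2$, so that $F_k^+ \to F$ and
\begin{equation}
\label{LambdaSum}
\lambda(F_k^+) + \lambda(F_k^-) = 0.
\end{equation}
By Lemma~\ref{LemmComparison}, $\abs{F_k^\ast/F_k} \leq 1$ in $\CC_+$. For large $k$, $F_k^+ \not\equiv 0$, so by the maximum principle it has no root in $\CC_+$. Moreover, $\Real(F_k^-/F_k^+) \geq 0$ in $\CC_+$.

For large $k$, the symbol $\sigma_k$ of $F_k^+$ is admissible, balanced, and of degree $m$. The associated maps $\phi_k$ of Theorem~\ref{TheoHurwitz} converge locally uniformly to $\phi_T$, by Montel's theorem and uniqueness. Thus $\phi_k(\DD)$ meets every $E_I$, $I \in T$. The tree given by Lemma~\ref{LemmSubordination} for $\sigma_k$ has at most $m$ elements, so it equals $T$, and $\sigma_k(0) \leq \kappa$. Therefore $\lambda(F_k^+) \geq 0$, with equality only if $F_k^+$ is a multiple of $F$. In particular $F_k^- \neq 0$, since otherwise \eqref{LambdaSum} would give $F_k = F$.

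Along a subsequence, $F_k^-/\lVert F_k^- \rVert$ converges to some $G \neq 0$, with $G^\ast = -\eta G$ and $\Real(G/F) \geq 0$ in $\CC_+$. The poles of $G/F$ on $i\RR$ are then simple. By \eqref{Identities}, $W_G$ vanishes to order at least $\mu_j - 1$ at each $e^{-z_j}$. These orders add up to $2m$, so $W_G$ is a constant multiple of the polynomial $R$ in \eqref{DefiR}.

The function $H = F^\prime + \frac{m}{2} F \in \mathcal V_m$ satisfies $W_H = -R$ and $H^\ast = -\eta H$. Hence $G = \beta H + \beta^\prime F$ for some real $\beta, \beta^\prime$, and applying $\ast$ gives $\beta^\prime = 0$. Since $H(x)/F(x) \to m/2$ as $x \to +\infty$, one has $\beta > 0$. As $\lambda(H) = 1$, we obtain $\lambda(F_k^-) > 0$ for large $k$ in the subsequence. This contradicts \eqref{LambdaSum}.
\end{pf*}

\begin{pf*}{Proof of Theorem~\ref{TheoGlobal}.}
Remark~\ref{RemFirstTree} gives $\kappa_1 = 2$, and $\kappa_{2k} = \kappa_{2k-1}$ by parity. Let $m \geq 3$ be odd and assume inductively that $\kappa_{m-2}$ is attained. Adding a symmetric pair of intervals of $\partial T$ to a maximizing tree $T$ strictly enlarges $\Omega_T$. Hence $\kappa_m > \kappa_{m-2}$ by the Schwarz lemma. If $\#T = m$ and $J$ is a shortest interval of $T$, removing $J$ and its mirror image and applying Lemma~\ref{LemmRadius} gives
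\begin{equation}
\label{Removal}
\kappa(T) \leq \kappa_{m-2} + \pi^2 \abs{J}^2.
\end{equation}
The trees with $\#T \leq m$ and $\kappa(T) \geq (\kappa_m + \kappa_{m-2})/2$ thus use only intervals of length bounded below. There are finitely many of them, so $\kappa_m$ is attained.

By Proposition~\ref{PropTree}, $\gamma$ takes the value $a - \kappa_m/\tau$ on $\QQ_m(a)$. Conversely, let $\Delta \in \QQ_m(a)$ and $b = \tau(a - \gamma(\Delta))$. The function $G$ in \eqref{Symmetrization} lies in $\mathcal V_m$, and its delay-free part has degree $1$ and root $b^\prime \geq b$. Its symbol is balanced and has degree at most $m$. It is admissible by Lemma~\ref{LemmDictionary}, applied after cancelling common factors. Lemma~\ref{LemmSubordination} gives $b \leq b^\prime \leq \kappa_m$, which proves \ref{ItemValue}.

For odd $m$ one has $\kappa_{m-1} < \kappa_m$, with $\kappa_0 = 0$. Every global minimizer is therefore nondegenerate, and Theorem~\ref{TheoLocal} completes the proof of \ref{ItemOdd}. Finally, \ref{ItemRate} follows from Lemmas~\ref{LemmRadius} and~\ref{LemmFarey}.
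\end{pf*}

\section{Application to stabilization by gains and delay lines}
\label{SecAppli}

Applying Theorem~\ref{TheoGlobal} to the examples of Section~\ref{SecMotivation} gives the following result.

\begin{prop}
\label{PropAppli}
Let $a > 0$, $\tau > 0$, and $m \geq 1$.
\begin{enumerate}
\item There are real gains making \eqref{Plant} exponentially stable if and only if $a\tau < \kappa_m$.
\item This is possible for some $m$ if and only if $a\tau < \log 16$. The least such $m$ is of exact order $1/(\log 16 - a\tau)$ as $a\tau \uparrow \log 16$.
\item If $a\tau \geq \kappa_m$, no feedback $u(t) = K y(t - \tau)$ with $\operatorname{rank} K \leq m$ exponentially stabilizes a plant with scalar state and pole $a$, whatever the real matrices $B$, $C$, $D$.
\end{enumerate}
\end{prop}

The poles of $\sigma_T$ are simple and lie on $\partial\DD$. So $\Delta_T$ has a realization \eqref{System} with $N = 1$ in which $D_1$ is $e^{s_T \tau}$ times an orthogonal matrix. When $s_T < 0$, this matrix is a strict contraction, and the difference equation remains stable if the delays of the $m$ lines are changed independently.

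As an example, take $m = 3$. The trees are $\{[0, 1], J, 1 - J\}$, where $J$ is a left child of $[0, 1]$. If $J \neq [0, \frac13]$, then $\abs{J} \leq \frac{1}{15}$ and \eqref{Removal} gives $\kappa(T) < 2.05$. If $J = [0, \frac13]$, Proposition~\ref{PropTree} gives a real root of multiplicity $5$ and a conjugate pair of double roots. The symbol is an odd function of $\chi = (1 - w)/(1 + w) = \tanh(z/2)$, with poles at infinity and at two imaginary points. The root of multiplicity $5$ then forces
\[
\sigma_T = 2\chi + \frac{2\chi^3}{3(1 + \beta\chi^2)}, \qquad \beta > 0.
\]
The other critical points of $h$ are $\chi = \pm i t$, where $t > 0$ and $t^2 = (3 + 5\beta)/(\beta(1 + 3\beta))$. The argument of $h$ changes by $2\pi$ along $\phi_T^{-1}(\ell_J)$, which reads
\[
\frac{(1 + 3\beta)(3 + 2\beta)}{6\beta(1 + \beta)}\, t - \arctan t = \pi.
\]
Numerically, $\beta \approx 0.5465$, so this tree is the optimal one and
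\[
\kappa_3 = \kappa_4 = 2 + \frac{2}{3(1 + \beta)} \approx 2.431.
\]
This is to be compared with $\kappa_1 = 2$ and $\log 16 \approx 2.773$. For the values $a = 1$ and $\tau = \frac32$ used in \cite{Mazanti2021Lossless}, the best spectral abscissa of \eqref{Plant} is $-\frac13$ for $m \in \{1, 2\}$ and about $-0.621$ for $m \in \{3, 4\}$. It tends to $1 - \frac23 \log 16 \approx -0.848$ as $m \to \infty$.

\begin{thebibliography}{18}

\bibitem[{arXiv preprint(2026)}]{Chocolate}
arXiv preprint (2026).
\newblock Fixed-order stabilization in the Belgian chocolate problem.
\newblock arXiv:2612.44893.

\bibitem[{Bellman and Cooke(1963)}]{Bellman1963}
Bellman, R. and Cooke, K.L. (1963).
\newblock \emph{Differential-difference equations}.
\newblock Academic Press, New York.

\bibitem[{Bergweiler and Eremenko(2013)}]{Bergweiler2013}
Bergweiler, W. and Eremenko, A. (2013).
\newblock Goldberg's constants.
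\newblock \emph{J. Anal. Math.}, 119, 365--402.

\bibitem[{Blondel et~al.(2012)}]{Blondel2012}
Blondel, V.D., G\"urb\"uzbalaban, M., Megretski, A., and Overton, M.L. (2012).
\newblock Explicit solutions for root optimization of a polynomial family with one affine constraint.
\newblock \emph{IEEE Trans. Automat. Control}, 57(12), 3078--3089.

\bibitem[{Boussaada et~al.(2022)}]{Boussaada2022}
Boussaada, I., Mazanti, G., and Niculescu, S.I. (2022).
\newblock The generic multiplicity-induced-dominancy property from retarded to neutral delay-differential equations: When delay-systems characteristics meet the zeros of Kummer functions.
\newblock \emph{C. R. Math.}, 360, 349--369.

\bibitem[{Brayton(1968)}]{Brayton1968}
Brayton, R.K. (1968).
\newblock Small-signal stability criterion for electrical networks containing lossless transmission lines.
\newblock \emph{IBM J. Res. Develop.}, 12(6), 431--440.

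\bibitem[{Fueyo et~al.(2021)}]{Fueyo2021}
Fueyo, S., Mazanti, G., Boussaada, I., Chitour, Y., and Niculescu, S.I. (2021).
\newblock Insights into the multiplicity-induced-dominancy for scalar delay-differential equations with two delays.
\newblock arXiv:2107.11348.

\bibitem[{Garnett(1981)}]{Garnett1981}
Garnett, J.B. (1981).
\newblock \emph{Bounded analytic functions}.
\newblock Academic Press, New York.

\bibitem[{Gulgonul(2026)}]{Gulgonul2026}
Gulgonul, S. (2026).
\newblock Minimum settling-time PI control of pure delay processes under a hard non-overshoot constraint: exact boundary-contact characterization and the role of the MID point.
\newblock arXiv:2606.15418.

\bibitem[{Hale and Verduyn~Lunel(1993)}]{Hale1993}
Hale, J.K. and Verduyn~Lunel, S.M. (1993).
\newblock \emph{Introduction to functional differential equations}.
\newblock Springer, New York.

\bibitem[{Hurwitz(1904)}]{Hurwitz1904}
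Hurwitz, A. (1904).
\newblock \"Uber die Anwendung der elliptischen Modulfunktionen auf einen Satz der allgemeinen Funktionentheorie.
\newblock \emph{Vierteljahrsschr. Naturforsch. Ges. Z\"urich}, 49, 242--253.

\bibitem[{Levin(1980)}]{Levin1980}
Levin, B.Ya. (1980).
\newblock \emph{Distribution of zeros of entire functions}, revised edition.
\newblock American Mathematical Society, Providence.

\bibitem[{Mazanti et~al.(2021a)}]{Mazanti2021Retarded}
Mazanti, G., Boussaada, I., and Niculescu, S.I. (2021a).
\newblock Multiplicity-induced-dominancy for delay-differential equations of retarded type.
\newblock \emph{J. Differential Equations}, 286, 84--118.

\bibitem[{Mazanti et~al.(2021b)}]{Mazanti2021Lossless}
Mazanti, G., Boussaada, I., Niculescu, S.I., and Chitour, Y. (2021b).
\newblock Effects of roots of maximal multiplicity on the stability of some classes of delay differential-algebraic systems: The lossless propagation case.
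\newblock \emph{IFAC-PapersOnLine}, 54(9), 764--769. arXiv:2002.00078.

\bibitem[{Michiels et~al.(2025)}]{Michiels2025}
Michiels, W., Niculescu, S.I., Boussaada, I., and Mazanti, G. (2025).
\newblock On the relations between stability optimization of linear time-delay systems and multiple rightmost characteristic roots.
\newblock \emph{Math. Control Signals Systems}, 37.

\bibitem[{Nehari(1947)}]{Nehari1947}
Nehari, Z. (1947).
\newblock The elliptic modular function and a class of analytic functions first considered by Hurwitz.
\newblock \emph{Amer. J. Math.}, 69, 70--86.

\bibitem[{Nehari(1952)}]{Nehari1952}
Nehari, Z. (1952).
\newblock \emph{Conformal mapping}.
\newblock McGraw-Hill, New York.

\bibitem[{P\'olya and Szeg\H{o}(1998)}]{Polya1998}
P\'olya, G. and Szeg\H{o}, G. (1998).
\newblock \emph{Problems and theorems in analysis I}.
\newblock Springer, Berlin.

\bibitem[{Wanner et~al.(1978)}]{Wanner1978}
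Wanner, G., Hairer, E., and N{\o}rsett, S.P. (1978).
\newblock Order stars and stability theorems.
\newblock \emph{BIT}, 18, 475--489.

\end{thebibliography}

\appendix

\section{Some technical results}
\label{SecAppendix}

We begin with a maximum principle for quotients of quasipolynomials.

\begin{lem}
\label{LemmComparison}
Let $F$ and $G$ be polynomials in $z$ and $e^{-z}$. Assume that $F$ has a nonzero delay-free part and no root in $\CC_+$. If $\abs{G} \leq K \abs{F}$ on $i\RR$, then the same inequality holds in $\CC_+$.
\end{lem}

\begin{pf}
For a large integer $d$, the functions $f = F/(z + 1)^d$ and $g = G/(z + 1)^d$ are bounded in $\CC_+$. Consider the inner-outer factorization of $f$ (see \cite[Chapter II]{Garnett1981}). There is no Blaschke factor. The singular measure vanishes on $i\RR$, since $f$ is analytic across it. There is no factor $e^{-cz}$ with $c > 0$, since $\log\abs{f(x)} = o(x)$ as $x \to +\infty$. Hence $\log\abs{f}$ is the Poisson integral of its boundary values. Since $\log\abs{g}$ is at most the Poisson integral of its own boundary values, the result follows.
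\end{pf}

For an admissible symbol, let $Z = \{w \in \DD \mid \abs{h(w)} = 1\}$. We call the connected components of $\DD \setminus Z$ \emph{regions}.

\begin{lem}
\label{LemmRegions}
Let $\sigma$ be admissible, balanced, and of degree $m \geq 0$. Its poles are simple and lie on $\partial\DD$. Each lies outside $\overline Z$ and in the closure of exactly one region. Every region contains $0$ or has a pole in its closure. In particular, there are at most $m + 1$ regions.
\end{lem}

\begin{pf}
There is no pole in $\DD$, and hence none outside $\overline\DD$. At a pole $\zeta$ of order $k$, the function $L = \log w + \sigma$ equals $t^{-k}$ in a suitable local coordinate $t$. So $\{\Real L = 0\}$ consists of $2k$ arcs issuing from $\zeta$. Two lie on $\partial\DD$ and, by symmetry, $k - 1$ lie in $\DD$. Along each arc, $L$ tends to $\pm i\infty$, so $h = e^L$ takes the value $1$. Admissibility forces $k = 1$, and then $Z$ avoids a neighborhood of $\zeta$.

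If a region contained neither $0$ nor a pole in its closure, $\log\abs{h}$ would be harmonic in it with zero boundary values. It would then vanish identically, which is impossible.
\end{pf}

The next lemma attaches a Farey tree to every admissible balanced symbol.

\begin{lem}
\label{LemmSubordination}
Let $\sigma$ be admissible, balanced, and of degree $m \geq 0$. Write $h = \Lambda \circ \phi$ as in Theorem~\ref{TheoHurwitz}, and let $T$ be the set of odd $I$ such that $\phi(\DD)$ meets $E_I$.
\begin{enumerate}
\item $T$ is a Farey tree, $\#T \leq m$, and $\sigma(0) \leq \kappa(T)$, with equality only if $\sigma = \sigma_T$.
\item\label{ItemRigid} If the multiplicities $\mu_j$ of the solutions of $h = 1$ satisfy $\sum (\mu_j - 1) = 2m$, then $\sigma = \sigma_T$.
\end{enumerate}
\end{lem}

\begin{pf}
(a) The map $\phi$ sends each region into a single tile, and the region containing $0$ into $E_0$. So $\#T \leq m$ by Lemma~\ref{LemmRegions}. By uniqueness $\phi$ is real, so $T$ is symmetric.

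The set $\phi(\DD)$ is open and connected, and it contains $0$. If it meets $\ell_I$, it meets $E_I$. If it meets $E_I$, it meets $\ell_{I^\prime}$ for every odd $I^\prime \supset I$, because this arc separates $E_I$ from $0$. Hence $T$ is a Farey tree and $\phi(\DD) \subset \Omega_T$. Since $16\, \phi^\prime(0) = e^{\sigma(0)}$, the Schwarz lemma applied to $\phi_T^{-1} \circ \phi$ gives the inequality and the equality case.

(b) All solutions of $h = 1$ lie on $\partial\DD$, and by hypothesis the multiple ones account for all zeros of the polynomial $R$ in \eqref{DefiR}. So $h^\prime$ and $\phi^\prime$ do not vanish in $\DD$. The set $Z$ is therefore a disjoint union of smooth curves, along which $\arg h \in (0, 2\pi)$ is strictly monotone. In particular, none of them is closed.

These curves avoid the poles, so they can reach $\partial\DD$ only at critical points of $h$. Exactly $\mu_j - 1$ ends arrive at a solution of multiplicity $\mu_j$. Thus $Z$ consists of $m$ disjoint crosscuts. On each, $\arg h$ runs over all of $(0, 2\pi)$, so $\phi$ maps it bijectively onto an arc $\ell_I$. The crosscuts divide $\DD$ into exactly $m + 1$ regions, whose adjacency graph is a tree. By Lemma~\ref{LemmRegions}, the region $Y_0$ containing $0$ then has no pole in its closure.

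Let $Y$ be a region and $E$ the tile containing $\phi(Y)$, and suppose that $Y = Y_0$ or $E \neq E_0$. We claim that $\phi: Y \to E$ is proper. When $w$ tends to a point of $\partial Y$ which is not a pole, $\abs{\Lambda(\phi(w))} \to 1$. When $w$ tends to a pole, we have $E \neq E_0$, and $(\log\Lambda) \circ \phi$ is a branch of $\log h$, so it tends to infinity. In both cases $\phi(w)$ leaves every compact subset of $E$. A proper locally conformal map to a simply connected domain is bijective, so $\phi: Y \to E$ is a bijection.

We now move outwards from $Y_0$ in the adjacency tree. If $\phi: Y \to E$ is bijective, distinct crosscuts bounding $Y$ are mapped to distinct sides of $E$. The neighbors of $Y$ not yet visited are thus mapped into distinct tiles adjacent to $E$ and farther from $E_0$. By the claim, they are mapped bijectively. By induction, $\phi$ is a bijection from $\DD$ onto $\Omega_T$, and so $\phi = \phi_T$.
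\end{pf}

We next construct a perturbation which is available whenever the excess multiplicity is not maximal.

\begin{lem}
\label{LemmVariation}
Let $F \in \mathcal V_m$ have $U(0) \neq 0$, a symbol of degree $m \geq 1$, and no root in $\CC_+$. Assume that its imaginary roots $z_j$, of multiplicities $\mu_j$, satisfy $\nu = \sum (\mu_j - 1) < 2m$. Then there is $G \in \mathcal V_m$ with $W_G(0) \neq 0$ such that $F + \varepsilon G$ has no root in $\CC_+$ for all real $\varepsilon$ close to $0$.
\end{lem}

\begin{pf}
\emph{Case 1: $\sigma$ is not balanced.} Write the nonzero polynomial $V U^\ast + U V^\ast$ as $w^k W$ with $W(0) \neq 0$, and choose $G$ with $W_G = W$. For $z \in i\RR$ and $w = e^{-z}$, set $S = V \overline U + U \overline V$. Then $\abs{W} = \abs{S}$ and
\[
F \overline U + \overline F U = -S, \qquad F \overline V - \overline F V = z S.
\]
Hence $\abs{W} \leq 2 \abs{U} \abs{F}$ and $\abs{z W} \leq 2 \abs{V} \abs{F}$. By \eqref{Identities},
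\[
\abs{G} \leq \left(2 + \frac{\abs{U_1} + \abs{V_1}}{\abs{U} + \abs{V}}\right) \abs{F} \leq K \abs{F} \quad \text{on } i\RR,
\]
where $K$ is finite by coprimality. By Lemma~\ref{LemmComparison}, $F + \varepsilon G$ has no root in $\CC_+$ if $\abs{\varepsilon} < 1/K$.

\emph{Case 2: $\sigma$ is balanced,} say $F^\ast = \eta F$. Let $w_j = e^{-z_j}$. The real polynomial $R_0 = \prod_j (w - w_j)^{\mu_j - 1}$ satisfies $w^\nu R_0(1/w) = \pm R_0(w)$. Since $\nu < 2m$, one of the two polynomials $W = (1 \pm w^{2m - \nu}) R_0$ satisfies
\[
w^{2m} W(1/w) = -W(w), \qquad W(0) \neq 0.
\]
Choose $G$ with $W_G = W$. A direct computation gives $W_{\eta G^\ast}(w) = -w^{2m} W_G(1/w) = W(w)$. Replacing $G$ by $(G + \eta G^\ast)/2$, we may assume that $G^\ast = \eta G$. The symbol $\sigma_\varepsilon$ of $F + \varepsilon G$ is then balanced. For small $\varepsilon$, it has degree $m$, and its poles are simple and close to those of $\sigma$. By symmetry, they stay on $\partial\DD$.

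By Lemma~\ref{LemmDictionary}, it remains to show that $h_\varepsilon = w e^{\sigma_\varepsilon}$ omits $1$ in $\DD$. Suppose instead that $h_{\varepsilon_k}(\zeta_k) = 1$, with $\varepsilon_k \to 0$, $\zeta_k \in \DD$, and $\zeta_k \to \zeta$. Then $h_{\varepsilon_k}(1/\overline{\zeta_k}) = 1$ as well.

If $\zeta$ is a pole of $\sigma$, then $1/(\log w + \sigma_\varepsilon)$ is injective on a fixed neighborhood of $\zeta$ for small $\varepsilon$, because the pole is simple. For $\varepsilon = \varepsilon_k$, however, it takes the same imaginary value at $\zeta_k$ and $1/\overline{\zeta_k}$, a contradiction.

Otherwise $\zeta = w_j$ for some $j$. By Rouch\'e's theorem, $h_{\varepsilon_k} - 1$ has exactly $\mu_j$ zeros near $w_j$. By \eqref{SigmaEps}, at least $\mu_j - 1$ of them are located at $w_j$. The points $\zeta_k$ and $1/\overline{\zeta_k}$ are two more, which is again a contradiction.
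\end{pf}

The last two lemmas estimate $\kappa(T)$ in terms of $\Sigma(T) = \sum_{J \in \partial T} \abs{J}^2$.

\begin{lem}
\label{LemmRadius}
There is an absolute constant $c > 0$ such that, for all Farey trees $T \subset T^\prime$,
\begin{gather*}
c\, \Sigma(T) \leq \log 16 - \kappa(T) \leq \frac{\pi^2}{2} \Sigma(T), \\
\kappa(T^\prime) - \kappa(T) \leq \frac{\pi^2}{2} \sum_{J \in T^\prime \cap \partial T} \abs{J}^2.
\end{gather*}
\end{lem}

\begin{pf}
Let $r = \phi_T^\prime(0)$. The area of $\Omega_T$ is at least $\pi r^2$, so
\[
\log 16 - \kappa(T) = -\log r \geq \frac{1 - r^2}{2} \geq \frac{\operatorname{area}(\DD \setminus \Omega_T)}{2\pi}.
\]
The half-disc over $J$ has area $\pi \abs{J}^2/8$, and the Jacobian of $\xi \mapsto e^{2\pi i \xi}$ is at least $4\pi^2 e^{-2\pi}$ on it. This gives the lower bound.

For an interval $J$ with midpoint $x_J$, the function
\[
v_J = \frac{\pi}{2} \abs{J}^2 \sum_{k \in \mathbb Z} \frac{\Imag \xi}{\abs{\xi - x_J - k}^2}
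\]
is positive and harmonic in $\omega \in \DD$, with value $\pi^2 \abs{J}^2/2$ at $\omega = 0$. On $\ell_J$, the term $k = 0$ gives $v_J \geq 2\pi \Imag\xi = -\log\abs{\omega}$.

Let $\Omega$ be $\DD$ or $\Omega_{T^\prime}$, and let $g$ and $g_T$ be the Green functions of $\Omega$ and $\Omega_T$ with pole at $0$. Then $g \leq -\log\abs{\omega}$. Each point of $\partial\Omega_T$ lies on $\partial\Omega$ or on an arc $\ell_J \subset \Omega$ with $J \in \partial T$. By the maximum principle, $g - g_T \leq \sum v_J$ in $\Omega_T$, the sum running over these $J$. The value of $g - g_T$ at $0$ is the logarithm of the ratio of the conformal radii, which gives both upper bounds.
\end{pf}

\begin{lem}
\label{LemmFarey}
Let $m \geq 1$. Every Farey tree with $\#T \leq m$ satisfies $\Sigma(T) \geq 1/(36 m)$. Some such tree satisfies $\Sigma(T) \leq K/m$, where $K$ is an absolute constant.
\end{lem}

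\begin{pf}
For the lower bound, we may assume $T \neq \emptyset$. The lengths of the intervals of $\partial T$ add up to $1$. Consider one of the at most $2m$ sequences of children of members of $T$, and suppose that $j$ of its terms belong to $T$. The other terms belong to $\partial T$, and we mark those of index at most $2j$. This marks between $j + 1$ and $2j + 1$ intervals, each of length at least $\delta_{2j}$. By \eqref{Lengths},
\[
\sum_{k > 2j} \delta_k = \frac{1}{Q (q + (2j + 1) Q)} \leq (2j + 1) \delta_{2j},
\]
which is at most twice the marked length. Summing over all sequences, at most $4m$ intervals are marked and their total length is at least $1/3$. The Cauchy--Schwarz inequality gives $\Sigma(T) \geq 1/(36 m)$.

For the upper bound, we may assume $m \geq 3$. Set $X = (m/3)^2$, and let $\mathcal S$ be the set of Farey intervals, odd or not, whose denominators $u \leq v$ satisfy $u v^3 \leq X$. The quantity $u v^3$ increases under splitting, so the odd members of $\mathcal S$ form a Farey tree $T$. Its size satisfies
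\[
\#T \leq 2 \sum_{u \leq X^{1/4}} (X/u)^{1/3} \leq 3 X^{1/2} = m.
\]
The intervals of $\partial T$ have disjoint interiors, and each lies in a maximal Farey interval $I \notin \mathcal S$. Hence $\Sigma(T) \leq \sum_I \abs{I}^2$, summed over these maximal $I$. Such an $I$ has denominators $u < v$ with $u v^3 > X$, and it is obtained by splitting a member of $\mathcal S$ with denominators $u$ and $v - u$.

If $v < 2u$, then $v > X^{1/4}$ and $\abs{I}^2 \leq 4/v^4$. These intervals contribute at most $4 \sum_{v > X^{1/4}} v^{-3} = O(X^{-1/2})$.

If $v \geq 2u$, then $u (v - u)^3 \leq X$. So $u \leq X^{1/4}$, and $v$ is one of the $u$ integers satisfying $0 < v - (X/u)^{1/3} \leq u$. These intervals contribute at most
\[
2 \sum_{u \leq X^{1/4}} \frac{u}{u^2 (X/u)^{2/3}} \leq 3 X^{-1/2}.
\]
Thus $\Sigma(T) = O(X^{-1/2}) = O(1/m)$.
\end{pf}

\end{document}
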